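# FUNCTIONAL CALCULUS AND EDGEWORTH EXPANSIONS WITHOUT A SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider functionals $T$ whose linearization error near $F$ is at most a constant times the squared distance from $F$. The distance may be the Kolmogorov distance, the $L_2$ distance (for distributions with finite means), or another distance of Donsker type. If the influence function has positive variance and a finite third moment, the distribution of the standardized statistic lies between two one-term Edgeworth expansions, up to $o(n^{-1/2})$. In the nonlattice case this gives the best asymptotic constant in the normal approximation. It also gives an exact expansion in that case if the linearization error satisfies a weighted Lipschitz condition. The correction is a conditional Gaussian expectation and need not be polynomial. For the Kolmogorov distance and an influence function of bounded variation satisfying Cramér's condition, the remainder of this exact expansion is $O(n^{-1}\log^2 n)$.

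**Keywords:** Berry–Esseen constant, Edgeworth expansion, empirical process, Lipschitz differentiability, L- and M-estimators.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common distribution function $F$, and let $F_n$ be their empirical distribution function. Consider a functional $T$ whose domain $\mathbf F$ is a convex set of distribution functions on $\mathbf R$ that includes $F$ and every point mass. Given an influence function $\phi$ with $E\phi(X_1)=0$ and $\sigma^2=E\phi^2(X_1)>0$, put

$$R(G,F)=T(G)-T(F)-\int\phi\,dG,\qquad H_n(x)=P\big(n^{1/2}[T(F_n)-T(F)]/\sigma\le x\big).$$

Shao (1988, Theorem 2.2(ii)) proved that $\sup_x|H_n(x)-\Phi(x)|=O(n^{-1/2}\log n)$ if $R(G,F)=O(\|G-F\|_\infty^2)$ and $E|\phi(X_1)|^3<\infty$. Here $\Phi$ is the standard normal distribution function. For the $L_2$ distance and $E|X_1|^k<\infty$, his Theorem 2.4 gives the rate $n^{-1/2+1/(2k+2)}$.

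Our aim is to find the term of order $n^{-1/2}$ itself. With a quadratic bound on $R$, a finite third moment of $\phi(X_1)$, and any distance satisfying condition (2.1) below, we obtain

(1) upper and lower Edgeworth expansions for $H_n$ with error $o(n^{-1/2})$, whether or not $\phi(X_1)$ is lattice;

(2) the best possible bound for $\limsup n^{1/2}\sup_x|H_n(x)-\Phi(x)|$ in the nonlattice case;

(3) an exact expansion in the nonlattice case if $R$ satisfies a weighted Lipschitz condition or has a second order directional limit, and a lattice version if that limit exists and has atomless conditional laws; and

(4) the remainder $O(n^{-1}\log^2n)$ under the weighted Lipschitz condition for the Kolmogorov distance, if $\phi$ has bounded variation and $\phi(X_1)$ satisfies Cramér's condition.

Berry–Esseen bounds for general statistics are due to van Zwet (1984), Friedrich (1989), and Chen and Shao (2007). Theorem 2.1 of the last paper, applied to $\int\phi\,dF_n\pm K\|F_n-F\|_\infty^2$, already removes the logarithm for the Kolmogorov distance. We therefore treat the rate $n^{-1/2}$ as a preliminary.

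The closest expansions are those for symmetric statistics by Bentkus, Götze and van Zwet (1997), Putter and van Zwet (1998), and Bloznelis and Götze (2022). See also Jing and Wang (2003) for U-statistics. These require a nonlattice linear part, and Hoeffding components beyond the second that are negligible at order $n^{-1/2}$. The adjusted normal approximation of Jing, Liu, Wang and Zhou (2026) concerns statistics of fixed Hoeffding order. In all these results the correction is a polynomial times $\Phi'$. Section 4 gives a simple L-estimator, covered by (4), for which no correction of that form is valid.

Corrections expressed by conditional expectations are known in other settings. They occur in Mykland (1993) for martingales and smooth test functions, and in Sakamoto and Yoshida (1996) and Yoshida (1997) under Malliavin regularity. Our proofs use the Fourier method for local and conditional limit theorems (Stone, 1965; Holst, 1981). They also use the familiar device of reserving part of the sample for smoothing (van Zwet, 1984), and the coupling of Komlós, Major and Tusnády (1975).

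Section 2 proves (1)–(4). Sections 3 and 4 verify the hypotheses for M- and L-estimators.

## 2. General Results

We use distances

$$\|G-F\|=\sup_{f\in\mathcal H}\Big|\int f\,d(G-F)\Big|,$$

finite on $\mathbf F$, where $\mathcal H\subset L_2(F)$ is countable. Let $\mathbf D$ be the closed linear span of $\{G-F:G\in\mathbf F\}$ in $\ell^\infty(\mathcal H)$, and let $\alpha_n=n^{1/2}(F_n-F)$. Weak convergence is understood as in van der Vaart and Wellner (1996). All real statistics that occur are assumed measurable. Throughout this section we suppose that

$$\alpha_n\text{ converges weakly to a tight Gaussian }B,\quad\text{and }\{\|\alpha_n\|^2\}\text{ is uniformly integrable.}\tag{2.1}$$

The Kolmogorov distance satisfies (2.1), by Donsker's theorem and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $P(\|\alpha_n\|_\infty\ge t)\le2e^{-2t^2}$ (Massart, 1990).

So does the $L_2$ distance, when the members of $\mathbf F$ have finite means. Take $f(x)=\int_x^\infty g$, with $g$ ranging over a countable dense set of compactly supported functions in the unit ball of $L_2(\mathbf R)$. The Hilbert space central limit theorem gives weak convergence. Uniform integrability then follows from $E\|\alpha_n\|_2^2=\int F(1-F)=E\|B\|_2^2$.

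We also suppose throughout that $\sigma>0$ and $E|\phi(X_1)|^3<\infty$. Write

$$\xi_i=\phi(X_i)/\sigma,\quad S_n=\sum_{i\le n}\xi_i,\quad \beta=E|\xi_1|^3,\quad\kappa=E\xi_1^3,\quad r_n=nR(F_n,F)/\sigma .$$

Thus $H_n(x)=P(S_n+r_n\le n^{1/2}x)$.

Let $Z$ be standard normal and jointly Gaussian with $B$, with $EZB(f)=b(f):=E\xi_1f(X_1)$. Then

$$B_x=B+(x-Z)b$$

has the conditional law of $B$ given $Z=x$. The support $\mathbf D_0$ of $B$ is a closed separable subspace of $\mathbf D$. It contains $b=E(ZB)$, and so carries every $B_x$.

**Definition.** (i) (Shao, 1988.) $T$ is *locally Lipschitz differentiable* at $F$ if, for some $K,\delta>0$,

$$|R(G,F)|\le K\|G-F\|^2\quad\text{whenever }\|G-F\|\le\delta.\tag{2.2}$$

(ii) $T$ is *regularly Lipschitz differentiable* at $F$ if $R(G,F)=\bar R(G-F)+O(\|G-F\|^3)$ as $\|G-F\|\to0$, where $\bar R(0)=0$ and

$$|\bar R(u)-\bar R(v)|\le L(\|u\|+\|v\|)\|u-v\|,\qquad u,v\in\mathbf D.\tag{2.3}$$

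(iii) Let $Q_n:\mathbf D_0\to\mathbf R$ be equicontinuous at each point, with $|Q_n(h)|\le C(1+\|h\|^2)$. The sequence is an *upper profile* of $T$ if

$$\limsup_k\,[\,n_kR(G_k,F)-Q_{n_k}(h)\,]\le0$$

whenever $n_k\to\infty$, $G_k\in\mathbf F$ and $n_k^{1/2}(G_k-F)\to h\in\mathbf D_0$. It is a *lower profile* if the corresponding $\liminf$ is always nonnegative, and a *profile* if it is both.

**Remarks.** (i) Under (2.2) alone, $K\|h\|^2$ is an upper profile and $-K\|h\|^2$ is a lower profile. A continuous second order Hadamard directional derivative $Q(h)=\lim t^{-2}R(F+th_t,F)$ of quadratic growth is a profile. It need not be a quadratic form.

(ii) A regularly Lipschitz differentiable $T$ satisfies (2.2) and has the profile

$$Q_n(h)=n\bar R(n^{-1/2}h),\tag{2.4}$$

because every $Q_n$ satisfies (2.3) with the same $L$. This sequence need not converge, as $\bar R(u)=\|u\|^2\sin\log\|u\|$ shows. Thus no second derivative is required.

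(iii) It is enough to define $\bar R$ and check (2.3) on $\{G-F:\|G-F\|\le\delta\}$. To see this, let $\varrho(u,v)$ be the norm of

$$\|u\|u-\|v\|v=\|u\|(u-v)+(\|u\|-\|v\|)v.$$

If $\|u\|\ge\|v\|$, the last term has norm at most $(\|u\|^2-\|v\|^2)/2\le\varrho/2$. Hence $\varrho\le(\|u\|+\|v\|)\|u-v\|\le3\varrho$. So (2.3) is a Lipschitz condition for the metric $\varrho$, and $\bar R$ extends to $\mathbf D$ (McShane, 1934). Composing the extension with the radial retraction onto the $\delta$-ball preserves (2.3), with a larger $L$. On $\mathbf F-F$ it then uses only the original values, so measurability is also preserved.

In particular, one may take $\bar R(G-F)=R(G,F)$ if $T$ is differentiable along segments near $F$ and its derivative at $G$ differs from that at $F$ by $O(\|G-F\|)$ in operator norm.

For a function $Q$ on $\mathbf D_0$, define

$$\Psi_n(x;Q)=\Phi(x)+n^{-1/2}\Phi'(x)\Big\{\frac\kappa6(1-x^2)-\frac{EQ(B_x)}\sigma+\Theta_n(x;Q)\Big\}.$$

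Here $\Theta_n=0$ if $\xi_1$ is nonlattice. If $\xi_1$ takes values in $a+d\mathbf Z$ with maximal span $d$, then

$$\Theta_n(x;Q)=d\,E\,s\Big(\frac{n^{1/2}x-na-Q(B_x)/\sigma}{d}\Big),\qquad s(t)=\lfloor t\rfloor-t+\tfrac12 .$$

In both cases, the theorem of Esseen (1945) for sums with a finite third moment states that

$$\sup_x|P(S_n\le n^{1/2}x)-\Psi_n(x;0)|=o(n^{-1/2}).\tag{2.5}$$

We begin with a concentration inequality for intervals of random length.

**Lemma 2.1.** Let $p$ be a seminorm on $\mathbf D$ for which the $p(\alpha_k)$ are measurable. For $n\ge2$, $y\in\mathbf R$ and $c_0,c_1,t\ge0$,

$$P\big(|S_n-y|\le c_0+c_1p(\alpha_n)^2,\ p(\alpha_n)\ge t\big)\le\frac C{n^{1/2}}\sup_kE\big[\beta+c_0+c_1p(\alpha_k)^2;\ p(\alpha_k)\ge t/2\big],$$

where $C$ is an absolute constant.

**Proof.** Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Denote their empirical processes by $\alpha',\alpha''$ and their sums by $S',S''$. Then $p(\alpha_n)\le p(\alpha')+p(\alpha'')$. If $p(\alpha')\ge p(\alpha'')$, the event in question implies

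$$p(\alpha')\ge t/2,\qquad|S''+S'-y|\le c_0+4c_1p(\alpha')^2 .$$

Given the first part, this confines $S''$ to a fixed interval $I$. The Berry–Esseen theorem gives $P(S''\in I)\le C(|I|+\beta)n^{-1/2}$. Take expectations, and then exchange the two parts. □

**Theorem 2.1.** Suppose (2.2) holds, and let $v=\sup_kE\|\alpha_k\|^2$. Then, with an absolute constant $C$,

$$\sup_x|H_n(x)-\Phi(x)|\le C(\beta+Kv/\sigma)n^{-1/2}+v\delta^{-2}n^{-1}.$$

**Proof.** We may take $n\ge2$. With $y=n^{1/2}x$,

$$|H_n(x)-P(S_n\le y)|\le P(|S_n-y|\le K\|\alpha_n\|^2/\sigma)+P(\|\alpha_n\|>\delta n^{1/2}).$$

Apply Lemma 2.1 with $t=0$, Markov's inequality and the Berry–Esseen theorem. □

To find the term of order $n^{-1/2}$, we need the law of $\alpha_n$ when $S_n$ is confined to a bounded interval.

**Lemma 2.2.** Let $n^{-1/2}z_n\to x\in\mathbf R$, $M>0$ and $E_n=\{-M<S_n-z_n\le M\}$. In the lattice case, let $z_n\in na+d\mathbf Z$ and $M\in d\mathbf Z$. Then $n^{1/2}P(E_n)\to2M\Phi'(x)$, and under $P(\cdot\mid E_n)$,

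$$(S_n-z_n,\alpha_n)\ \text{ converges weakly to }\ (V,B_x).$$

Here $V$ is independent of $B_x$ and uniform on $(-M,M]$, or on $(-M,M]\cap d\mathbf Z$ in the lattice case.

**Proof.** Let $g$ be a finite linear combination of members of $\mathcal H$, centered under $F$. Put

$$\chi_n(t)=E\exp\{itS_n+i\alpha_n(g)\}=\big[E\exp\{it\xi_1+in^{-1/2}g(X_1)\}\big]^n.$$

We have $E(t\xi_1+ug(X_1))^2\ge t^2/2-u^2Eg^2(X_1)$. By Taylor's formula, there is therefore a $c>0$ such that

$$|E\exp\{it\xi_1+iug(X_1)\}|\le1-t^2/8+Cu^2,\qquad|t|,|u|\le c.$$

For large $n$ it follows that $|\chi_n(n^{-1/2}t)|\le Ce^{-t^2/8}$ on $|t|\le cn^{1/2}$.

Fix $A>0$, with $A=\pi/d$ in the lattice case. On $c\le|t|\le A$, the bound

$$|\chi_n(t)|\le\big(|Ee^{it\xi_1}|+n^{-1/2}E|g(X_1)|\big)^n$$

is uniformly exponentially small.

Let $k(u)=\int_{-A}^Ae^{itu}\hat k(t)\,dt$, with $\hat k$ continuous on $[-A,A]$. The bivariate central limit theorem and dominated convergence give

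$$n^{1/2}E\big[k(S_n-z_n)e^{i\alpha_n(g)}\big]\to\hat k(0)\int e^{-itx}Ee^{itZ+iB(g)}dt=2\pi\hat k(0)\Phi'(x)Ee^{iB_x(g)}.\tag{2.6}$$

In the lattice case take $\hat k(t)=(d/2\pi)e^{-itjd}$. On $d\mathbf Z$, the function $k$ is then the indicator of $\{jd\}$.

In the nonlattice case, let $I$ be a bounded interval. There are integrable functions $k_-\le1_I\le k_+$ with compactly supported Fourier transforms and with $\int(k_+-k_-)$ arbitrarily small (Selberg's functions; see Vaaler, 1985). Apply (2.6) to $k_-$, and with $g=0$ to $k_+-k_-$. This proves (2.6) for $k=1_I$, with $|I|$ in place of $2\pi\hat k(0)$.

In both cases we obtain the limit of $n^{1/2}P(E_n)$, and convergence of the finite-dimensional conditional laws.

For tightness, let $p_\eta(h)=\sup\{|h(f)-h(f')|:\operatorname{Var}_F(f-f')<\eta^2\}$. Lemma 2.1 gives

$$P(p_\eta(\alpha_n)\ge t\mid E_n)\le C\max_kP(p_\eta(\alpha_k)\ge t/2),$$

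where, as its proof shows, $k$ need only range over $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. By (2.1), $\mathcal H$ is totally bounded for the variance semimetric, and the right side tends to zero as $n\to\infty$ and then $\eta\to0$. Finite-dimensional convergence and this asymptotic equicontinuity imply weak convergence (van der Vaart and Wellner, 1996, Section 1.5). □

The next theorem is our main result.

**Theorem 2.2.** Suppose that $T$ satisfies (2.2).

(i) *Two-sided expansion.* Let $Q_n^+$ be an upper profile and $Q_n^-$ a lower profile, for example $\pm K\|\cdot\|^2$. For each $\varepsilon>0$, uniformly in $x$,

$$\Psi_n(x;Q_n^++\varepsilon)-o(n^{-1/2})\le H_n(x)\le\Psi_n(x;Q_n^--\varepsilon)+o(n^{-1/2}).$$

If $\xi_1$ is nonlattice, this also holds with $\varepsilon=0$.

(ii) *Exact expansion.* Let $Q_n$ be a profile. Suppose either that $\xi_1$ is nonlattice, or that $Q_n=Q$ for all $n$ and the law of $Q(B_x)$ has no atoms for any $x$. Then

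$$\sup_x|H_n(x)-\Psi_n(x;Q_n)|=o(n^{-1/2}).\tag{2.7}$$

(iii) *Best constant.* If $\xi_1$ is nonlattice, then

$$\limsup_n n^{1/2}\sup_x|H_n(x)-\Phi(x)|\le\sup_x\Phi'(x)\Big\{\frac{|\kappa(1-x^2)|}6+\frac K\sigma E\|B_x\|^2\Big\}.$$

For every such $F$, $\phi$ and $K$, equality holds for one of the functionals $T_\pm(G)=\int\phi\,dG\pm K\|G-F\|^2$.

**Remarks.** (i) For the Kolmogorov distance and $Q_n^\pm=\pm K\|\cdot\|_\infty^2$, part (i) has exactly the hypotheses of Shao's Theorem 2.2(ii).

(ii) If $Q(h)=A(h,h)$ for a bounded bilinear form $A$, then $EQ(B_x)=EA(B,B)+(x^2-1)A(b,b)$. This recovers the classical polynomial correction.

(iii) In the lattice case, Esseen's periodic term is averaged over the law of $Q(B_x)$. If that law has an atom, a perturbation of smaller order can move a jump of $H_n$. This is the reason for $\varepsilon$ in part (i).

**Proof.** Dividing $T$ by $\sigma$, we may assume $\sigma=1$. It suffices to prove (i) and (ii) along an arbitrary sequence of points $x_n$, and we may pass to subsequences. Put $y_n=n^{1/2}x_n$.

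In the nonlattice case set $d=0$, $z_n=y_n$ and $N(t)=t$. In the lattice case let $z_n$ be the largest point of $na+d\mathbf Z$ not exceeding $y_n$, and set $N(t)=d\lfloor t/d\rfloor$. With $\theta_n=y_n-z_n$, the definition of $\Psi_n$ gives, in both cases,

$$n^{1/2}[\Psi_n(x_n;Q)-\Psi_n(x_n;0)]=\Phi'(x_n)\,EN(\theta_n-Q(B_{x_n})).\tag{2.8}$$

By (2.5), we must compare (2.8) with

$$D_n=n^{1/2}[P(S_n+r_n\le y_n)-P(S_n\le y_n)].$$

Let $M>d$, and define $E_n$ as in Lemma 2.2. Outside $E_n$, the two events in $D_n$ differ only if $M-d\le|S_n-y_n|\le|r_n|$. Also $|r_n|\le K\|\alpha_n\|^2$, except with probability $O(n^{-1})$. Lemma 2.1 with $t^2=(M-d)/K$, together with uniform integrability, gives

$$\Big|D_n-n^{1/2}P(E_n)\big[P(S_n+r_n\le y_n\mid E_n)-P(S_n\le z_n\mid E_n)\big]\Big|\le\omega(M)+o(1),\tag{2.9}$$

where $\omega(M)\to0$ as $M\to\infty$.

Suppose first that $|x_n|\to\infty$. Then (2.5) gives $n^{1/2}P(E_n)\to0$ for every $M$, so $D_n\to0$. For each of the functions $Q$ concerned, (2.8) is at most $C\Phi'(x_n)(1+x_n^2)$ in absolute value, and this also tends to zero.

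We may therefore assume $x_n\to x\in\mathbf R$ and $\theta_n\to\theta$. Since $\mathbf D_0$ is separable, the Arzelà–Ascoli theorem allows us to assume that $Q_n^\pm(h_n)\to Q^\pm(h)$ whenever $h_n\to h$ in $\mathbf D_0$, with $Q^\pm$ continuous.

Let $C_k$ be the closure in $\mathbf R\times\mathbf D$ of the set of pairs $(u,n^{1/2}(G-F))$ such that $n\ge k$ belongs to our subsequence, $G\in\mathbf F$ and $u+nR(G,F)>\theta_n$. Lemma 2.2 and the portmanteau theorem give

$$\limsup_nP(S_n+r_n>y_n\mid E_n)\le P((V,B_x)\in C_k).$$

The sets $C_k$ decrease. If $(u,h)$ lies in all of them and $h\in\mathbf D_0$, the definition of an upper profile gives $u+Q^+(h)\ge\theta$. Hence

$$\liminf_nP(S_n+r_n\le y_n\mid E_n)\ge P(V<\theta-Q^+(B_x)).$$

Using instead the pairs with $u+nR(G,F)\le\theta_n$, and the lower profile, we get

$$\limsup_nP(S_n+r_n\le y_n\mid E_n)\le P(V\le\theta-Q^-(B_x)).$$

Moreover $P(S_n\le z_n\mid E_n)\to1/2$, and $2M[P(V\le t)-1/2]$ equals $N(t)$ truncated to $[-M,M]$. Insert these facts in (2.9) and let $M\to\infty$. For every $\varepsilon>0$,

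$$\Phi'(x)EN\big(\theta-Q^+(B_x)-\tfrac\varepsilon2\big)\le\liminf D_n\le\limsup D_n\le\Phi'(x)EN\big(\theta-Q^-(B_x)\big).\tag{2.10}$$

The function $N$ is nondecreasing with $|N(t)|\le|t|+d$, and $|Q_n^\pm(B_{x_n})|\le C(1+\|B_0\|^2)$. Fatou's lemma therefore gives

$$\limsup EN(\theta_n-Q_n^+(B_{x_n})-\varepsilon)\le EN\big(\theta-Q^+(B_x)-\tfrac\varepsilon2\big),$$

$$\liminf EN(\theta_n-Q_n^-(B_{x_n})+\varepsilon)\ge EN\big(\theta-Q^-(B_x)\big).$$

With (2.8) and (2.10), this proves (i) for $\varepsilon>0$. In the nonlattice case, adding $\varepsilon$ to $Q$ changes $\Psi_n$ by at most $\varepsilon n^{-1/2}$. So $\varepsilon$ may be removed, and (ii) follows in that case.

In the lattice case of (ii), $\theta-Q(B_x)$ is almost surely a continuity point of $N$. Let $\varepsilon\to0$ in (2.10), and use dominated convergence in (2.8). Both $D_n$ and (2.8) then tend to $\Phi'(x)EN(\theta-Q(B_x))$.

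The inequality in (iii) is part (i) with $Q_n^\pm=\pm K\|\cdot\|^2$ and $\varepsilon=0$. The functional $T_\pm$ has profile $\pm K\|\cdot\|^2$. Equality for one sign follows from (ii) and the identity $\max_\pm|u\pm w|=|u|+|w|$. □

For the Kolmogorov distance, the remainder can be made much smaller without assuming a second derivative.

**Theorem 2.3.** Let $T$ be regularly Lipschitz differentiable at $F$ for $\|\cdot\|_\infty$. Suppose that $\phi$ has finite total variation $\|\phi\|_V$, and that Cramér's condition $\limsup_{|t|\to\infty}|Ee^{it\xi_1}|<1$ holds. Then, with $Q_n$ as in (2.4) and uniformly in $x$,

$$H_n(x)=\Phi(x)+n^{-1/2}\Phi'(x)\Big\{\frac\kappa6(1-x^2)-\frac{EQ_n(B_x)}\sigma\Big\}+O(n^{-1}\log^2n).\tag{2.11}$$

**Remark.** The power $n^{-1}$ cannot be improved, even for linear $T$. We do not claim that the power of the logarithm is optimal.

**Proof.** Take $\sigma=1$ and $n$ large, and put $\ell=\log n$ and $y=n^{1/2}x$. Constants do not depend on $n$, $x$ or the indices $j,k,m$.

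Let $U_k=k(F_k-F)$ and $U_0=0$. The map $\Lambda(u)=\int\phi\,du$ extends to a linear functional on $\mathbf D$ of norm at most $\|\phi\|_V$. We have $S_k=\Lambda(U_k)$, and may take $Z=\Lambda(B)$.

By Komlós, Major and Tusnády (1975) and the quantile transformation, $U_k$ can be coupled with a copy $\tilde U_k$ of $k^{1/2}B$ so that

$$P(\|U_k-\tilde U_k\|>C\log k+t)\le Ce^{-ct},\qquad t>0.\tag{2.12}$$

Write $\tilde S_k=\Lambda(\tilde U_k)$.

Since $\|B_x\|\le\|B_0\|+|x|\|b\|$ and $\|B_0\|$ has Gaussian tails, there is a $\gamma>0$ such that

$$\sup_x\Phi'(x)E\exp(2\gamma L\|B_x\|^2)<\infty.\tag{2.13}$$

Put $a_0=\max(L,1/\gamma)$. Let $q(u)$ be $n\bar R(u/n)$ truncated to $[-a_0\ell,a_0\ell]$. Then

$$q(0)=0,\qquad|q|\le a_0\ell,\qquad|q(u)-q(v)|\le Ln^{-1}(\|u\|+\|v\|)\|u-v\|.\tag{2.14}$$

We introduce the observations into $q$ in dyadic blocks, using those not yet introduced for smoothing.

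*Step 1. A density estimate.* Let $\eta\sim N(0,n^{-2})$ be independent of the sample. Let $f_m$ be the density of $S_m+\eta$, let $p_m$ be the $N(0,m)$ density, and put $w_m(t)=(1+t^2/m)^{-1}$. We claim that

$$|f_m(t)-p_m(t)|\le Cm^{-1}w_m(t),\qquad\ell^2\le m\le n.$$

Put $\chi(z)=Ee^{iz\xi_1}$ and $g(z)=\chi(m^{-1/2}z)^me^{-z^2/(2mn^2)}-e^{-z^2/2}$. By Fourier inversion it suffices to show that $\int_{\mathbf R}(|g|+|g''|)\le Cm^{-1/2}$.

Since $\xi_1$ is bounded, $\chi$ is entire, and $\log\chi(z)=-z^2/2+O(|z|^3)$ near zero. For small $c$, real $|t|\le cm^{1/2}$ and complex $z$ with $|z-t|\le1$, it follows that $|g(z)|\le Cm^{-1/2}e^{-t^2/8}$. Cauchy's estimate gives the same bound for $g''(t)$.

On $|t|>cm^{1/2}$, Cramér's condition gives $|\chi(m^{-1/2}t)|\le\rho<1$. This range contributes at most $Cnm^{3/2}\rho^{m-2}+Ce^{-c'm}$, which is $O(m^{-1/2})$ because $m\ge\ell^2$. The claim follows.

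We also have $|p_m'|\le Cm^{-1}w_m$, and $w_m(t+u)\le Cw_m(t)$ when $u=O(m^{1/2})$. Thus, for $u,u'=O(\ell)$,

$$|f_m(t+u)-p_m(t+u')|\le C\ell m^{-1}w_m(t),\qquad f_m(t+u)+p_m(t+u)\le Cm^{-1/2}w_m(t).\tag{2.15}$$

*Step 2. A concentration estimate.* Let $n/2\le k\le n$. By Lemma 2.1 and the DKW inequality,

$$P(|S_k-z|\le m^{1/2},\ \|\alpha_k\|\ge t)\le C(m/n)^{1/2}e^{-t^2/2},\qquad t\ge0.$$

Integrating in $t$, and covering the line by intervals of length $m^{1/2}$, gives

$$\sup_zE\big[(1+\|\alpha_k\|)w_m(z-S_k)\big]\le C(m/n)^{1/2}.\tag{2.16}$$

*Step 3. One block.* Put $m_j=\lfloor2^{-j}n\rfloor$ and $k_j=n-m_j$. Let $\nu$ be the last index with $m_\nu\ge\ell^2$. Then $\nu=O(\ell)$ and $m_\nu=O(\ell^2)$. Define

$$A_j(y)=P(S_n+\eta+q(U_{k_j})\le y),\qquad\Gamma_j=E\big[q(\tilde U_{k_j})\,p_{m_j}(y-\tilde S_{k_j})\big].$$

We show that

$$|A_j(y)-A_{j-1}(y)+\Gamma_j-\Gamma_{j-1}|\le C\ell/n,\qquad1\le j\le\nu.\tag{2.17}$$

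Write $k=k_{j-1}$, $k'=k_j$, $m=m_j$, $W=U_{k'}-U_k$ and $\Delta=q(U_{k'})-q(U_k)$. The block size $k'-k$ is $m$ or $m+1$. Conditioning on the first $k'$ observations gives

$$A_j(y)-A_{j-1}(y)=-E\Big[\Delta\int_0^1f_m\big(y-S_{k'}-q(U_k)-t\Delta\big)dt\Big].\tag{2.18}$$

Apply (2.12) independently to $U_k$ and $W$. Put $\tilde U_{k'}=\tilde U_k+\tilde W$ and $\tilde\Delta=q(\tilde U_{k'})-q(\tilde U_k)$. Convolution of normal densities gives

$$\Gamma_j-\Gamma_{j-1}=E\big[\tilde\Delta\,p_m(y-\tilde S_{k'})\big].\tag{2.19}$$

The numbers $\Gamma_j$ depend only on laws, so a different coupling may be used for each $j$.

Except with probability $O(n^{-3})$, we have $\|U_k-\tilde U_k\|+\|W-\tilde W\|\le C\ell$. The exceptional event contributes $O(\ell n^{-3})$ to (2.18) and (2.19). Outside it, $|S_{k'}-\tilde S_{k'}|\le C\ell$, and (2.14) gives

$$|\Delta|\le Cn^{-1/2}Y\|W\|,\qquad|\Delta-\tilde\Delta|\le Cn^{-1/2}Y\ell,$$

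where $Y=(1+n^{-1/2}\|U_k\|)(1+m^{-1/2}\|W\|)$. By (2.15), the expressions in square brackets in (2.18) and (2.19) then differ by at most

$$C\Big(\frac{\ell|\Delta|}m+\frac{|\Delta-\tilde\Delta|}{m^{1/2}}\Big)w_m(y-S_{k'})\le\frac{C\ell}{(nm)^{1/2}}\Big(1+\frac{\|U_k\|}{n^{1/2}}\Big)\Big(1+\frac{\|W\|}{m^{1/2}}\Big)^2w_m(y-S_{k'}).$$

If $j\ge2$, condition on $W$ and use (2.16) and $E\|W\|^2\le Cm$. The expectation of the right side is at most $C\ell/n$. If $j=1$, the same bound holds because $U_k=0$, $w_m\le1$ and $m\ge n/3$. This proves (2.17). Since $\Gamma_0=0$, summation gives

$$A_\nu(y)=A_0(y)-\Gamma_\nu+O(\ell^2/n).\tag{2.20}$$

*Step 4. The terms of (2.20).* Under Cramér's condition and a finite fourth moment, (2.5) holds with remainder $O(n^{-1})$ (Feller, 1971, Section XVI.4). As $\Psi_n(\cdot\,;0)$ has a uniformly bounded derivative,

$$A_0(y)=\Psi_n(x;0)+O(n^{-1}).$$

From now on let $k=k_\nu$ and $m=m_\nu$. Realize $n^{1/2}B=\tilde U_k+\tilde W$, where $\tilde W$ is a copy of $m^{1/2}B$ independent of $\tilde U_k$. Gaussian conditioning gives

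$$\Gamma_\nu=p_n(y)E[q(\tilde U_k)\mid Z=x]=n^{-1/2}\Phi'(x)\,Eq(n^{1/2}B_x-W'),$$

where $W'=\tilde W+mn^{-1/2}(x-Z)b$. We have $E\|W'\|^2\le Cm(1+x^2)$. By (2.14), deleting $W'$ changes the last expectation by at most $C(1+x^2)(m/n)^{1/2}$.

Next, $q(n^{1/2}B_x)$ is the truncation of $Q_n(B_x)$, and $|Q_n(B_x)|\le L\|B_x\|^2$. By (2.13),

$$\Phi'(x)E|q(n^{1/2}B_x)-Q_n(B_x)|\le Ce^{-\gamma a_0\ell}\le C/n.$$

Hence

$$\Gamma_\nu=n^{-1/2}\Phi'(x)EQ_n(B_x)+O(\ell/n).$$

Finally, except with probability $O(n^{-2})$,

$$\|U_n\|\le(n\ell)^{1/2},\qquad\|U_n-U_k\|\le(m\ell)^{1/2},\qquad|\eta|\le n^{-1/2}.$$

On this event $q(U_n)=n\bar R(F_n-F)=r_n+O(n^{-1/2}\ell^{3/2})$. So (2.14) gives $|r_n-q(U_k)-\eta|\le Cn^{-1/2}\ell^2$. By (2.15) and (2.16),

$$A_\nu'(z)=Ef_m(z-S_k-q(U_k))\le Cn^{-1/2}\quad\text{for all }z.$$

It follows that $H_n(x)=A_\nu(y)+O(\ell^2/n)$. Substitution in (2.20) proves (2.11). □

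## 3. M-estimators

Suppose that $T(G)$ solves $\int\psi(x,t)\,dG(x)=0$ for $G$ near $F$, and that $T$ is continuous at $F$ for $\|\cdot\|_\infty$. Sufficient conditions for continuity are given in Shao (1988, Theorem 3.1(i)). Put $t_0=T(F)$ and $\lambda(t)=\int\psi(x,t_0+t)\,dF(x)$.

**Theorem 3.1.** Assume that $\lambda$ has a Lipschitz derivative near zero, with $c=\lambda'(0)\ne0$. Assume also that $\|\psi(\cdot,t_0)\|_V<\infty$ and

$$\|\psi(\cdot,t)-\psi(\cdot,t')\|_V\le C|t-t'|\quad\text{for }t,t'\text{ near }t_0.\tag{3.1}$$

Then $T$ is regularly Lipschitz differentiable at $F$ for $\|\cdot\|_\infty$, with $\phi=-\psi(\cdot,t_0)/c$. Consequently (2.7) holds if $\phi(X_1)$ is nonlattice, and (2.11) holds if it satisfies Cramér's condition.

**Proof.** Let $\Lambda(u)=\int\phi\,du$ and

$$e(t,u)=\lambda(t)-ct+\int[\psi(x,t_0+t)-\psi(x,t_0)]\,du(x).$$

Then $e(0,0)=0$. For small $t,t'$, the assumptions give

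$$|e(t,u)-e(t',v)|\le C(|t|+|t'|+\|u\|+\|v\|)(|t-t'|+\|u-v\|).\tag{3.2}$$

With $u=G-F$ and $\tau=T(G)-t_0$, the estimating equation reads

$$\tau-\Lambda(u)=-e(\tau,u)/c.$$

Since $\tau\to0$ as $\|u\|\to0$, (3.2) gives first $\tau=O(\|u\|)$ and then $\tau-\Lambda(u)=O(\|u\|^2)$. Using (3.2) once more,

$$R(G,F)=-e(\Lambda(u),u)/c+O(\|u\|^3).$$

The function $\bar R(u)=-e(\Lambda(u),u)/c$ satisfies (2.3) near zero. This suffices, by Remark (iii) after the Definition. □

Shao's Theorem 3.1(iv) imposes a Lipschitz condition on $\partial\psi/\partial t$, whereas (3.1) allows corners. For example, let $\psi(x,t)=\psi_0(t-x)$, with $\psi_0$ bounded, continuous and piecewise linear with corners $c_1,\dots,c_r$. This includes the estimators of Huber and Hampel. Then (3.1) holds with $C=\|\psi_0'\|_V$, and $\lambda'$ is Lipschitz if $F$ is Lipschitz near the points $t_0-c_i$.

## 4. L-estimators

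Let

$$T(G)=\int_0^1G^{-1}(t)J(t)\,dt,$$

where $J$ is Lipschitz with constant $L$. Extend $J$ to $\mathbf R$ with the same constant. The standard identity $T(G)-T(F)=-\int\!\int_{F(y)}^{G(y)}J(t)\,dt\,dy$ (Serfling, 1980, Section 8.1) gives

$$\phi(x)=-\int[1_{\{x\le y\}}-F(y)]J(F(y))\,dy$$

and $R(G,F)=\bar R(G-F)$, where

$$\bar R(u)=-\int\!\!\int_0^{u(y)}[J(F(y)+t)-J(F(y))]\,dt\,dy.\tag{4.1}$$

**Theorem 4.1.** Let $J$ be Lipschitz and $\sigma>0$.

(i) If $E|X_1|<\infty$ and $E|\phi(X_1)|^3<\infty$, then

$$\sup_x|H_n(x)-\Phi(x)|\le C\Big(\beta+\frac L\sigma\int F(1-F)\,dy\Big)n^{-1/2},$$

with $C$ absolute. If also $\phi(X_1)$ is nonlattice, (2.7) holds with $Q_n$ given by (2.4) and (4.1).

(ii) Suppose that $J$ vanishes near $0$ and $1$, or that $F$ has bounded support. If $\phi(X_1)$ satisfies Cramér's condition, then (2.11) holds, with the outer integral in (4.1) restricted to any sufficiently large fixed compact interval.

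**Proof.** The inner integrand in (4.1) is at most $L|t|$ in absolute value. Hence

$$|\bar R(u)-\bar R(v)|\le L\int(|u|+|v|)|u-v|\,dy.\tag{4.2}$$

For (i), let $\mathbf F$ consist of the distributions with finite mean. By the Cauchy–Schwarz inequality, (4.2) gives (2.3) for $\|\cdot\|_2$. It also gives (2.2) with $K=L$ and every $\delta$. Apply Theorems 2.1 and 2.2(ii).

For (ii), suppose first that $J$ vanishes near $0$ and $1$. Choose $I=[y_1,y_2]$ and $\delta>0$ such that $J=0$ on $[0,F(y_1)+\delta]\cup[F(y_2)-\delta,1]$. Points outside $I$ then contribute nothing to $\phi$, and nothing to $R(G,F)$ when $\|G-F\|_\infty\le\delta$. If instead $F$ has bounded support, choose $I$ containing it, let $\mathbf F$ consist of the distributions on $I$, and take $\phi$ constant on each side of $I$.

In both cases $\phi$ has bounded variation. Restricted to $I$, (4.2) gives (2.3) for $\|\cdot\|_\infty$. Apply Theorem 2.3. □

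For Lipschitz $J$, the Berry–Esseen bound of Chen and Shao (2007, Theorem 3.3) assumes $EX_1^2<\infty$. If $J(0)=J(1)=0$, a finite mean makes $\phi$ bounded, so part (i) needs no other moment. The expansions of Helmers (1980) concern smoother weight functions.

The following example shows that a corner of $J$ can change the form of the expansion. Let $J(t)=4\min(t,1-t)$, and let $F$ be uniform on $[-2,-1]\cup[1,2]$. Then $\phi$ is odd, with positive derivative on $(-2,2)$. So $\kappa=0$, and $\phi(X_1)$ has a density and satisfies Cramér's condition. Put

$$Q(u)=2\int_{-1}^1u|u|\,dy-2\int_{-2}^{-1}u^2\,dy+2\int_1^2u^2\,dy .$$

On $I=[-2,2]$, the integrands of $Q(u)$ and $\bar R(u)$ differ only where $0<|F(y)-\frac12|\le\|u\|_\infty$. Thus $\bar R(u)=Q(u)+O(\|u\|_\infty^3)$, and Theorem 2.3 applies with $Q_n=Q$.

The functions $b$ and $F(1-F)$ are even, so the last two integrals cancel in $EQ(B_x)$. On $[-1,1]$ the process $B_x$ is constant, with value

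$$V_x\sim N\big(b_0x,\ \tfrac14-b_0^2\big),\qquad b_0=-\tfrac12E|\xi_1|\ne0.$$

Therefore, uniformly in $x$,

$$H_n(x)=\Phi(x)-\frac4{\sigma n^{1/2}}\,\Phi'(x)\,E\big(V_x|V_x|\big)+O(n^{-1}\log^2n).$$

Since $E(V_x|V_x|)\sim-b_0^2\,x|x|$ as $|x|\to\infty$, it is not a polynomial. Hence no expansion $\Phi+n^{-1/2}p\,\Phi'+o(n^{-1/2})$ with a polynomial $p$ holds for this estimator.

For the lattice case, take Gini's mean difference, $J(t)=4t-2$, with $F$ uniform on $\{0,1,2\}$. Here $\phi(X_1)$ takes two values, and $Q_n(h)=-2\|h\|_2^2$. For each $x$, $Q_n(B_x)$ is a nonconstant quadratic function of one normal variable, so it has no atoms. Theorem 2.2(ii) gives the expansion, including its periodic term.
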